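# Short secure lists and a phase transition on the erasure channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secure list decoding, the receiver's list contains the message, the receiver remains uncertain about the message, and the sender cannot name a second entry of the list. We ask how short such a list can be. For deterministic encoders and uniform messages, let $L(\epsilon,r)$ be the least list size that permits list error $\epsilon$, conditional min-entropy of $r$ bits, and arbitrarily small binding error, with unrestricted block length. We fix $r$ and let $\epsilon\to0$. On the erasure channel, the answer changes its order at exactly one bit. For $r<1$,
$$L(\epsilon,r)\sim\frac{\ln(1/\epsilon)}{\lambda-1-\ln\lambda},\qquad \lambda=2(1-2^{-r}),$$
whereas $L(\epsilon,r)=(\ln(1/\epsilon))^{2+o(1)}$ for $1<r<2$. Both formulas hold for honest and for dishonest senders. For the remaining values of $r$ we give polylogarithmic bounds that do not match. We also show that $L(\epsilon,r)\le\epsilon^{-1-o(1)}$ on every noisy non-redundant channel with a finite input alphabet.

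## I. Introduction

A list decoder, in the sense of Elias [1] and Wozencraft [2], may return several candidates for the transmitted message. Hayashi [3], [4] turned this ambiguity into a cryptographic resource. Alice commits to a message by sending its codeword through a noisy channel, and Bob stores a list. When she later reveals a message, he accepts it if it is on the list. The code needs three properties.

- **(a)** Bob's list contains the transmitted message.
- **(b)** Bob cannot tell which message was transmitted.
- **(c)** Alice cannot predict a second entry of the list.

For deterministic encoders, the paper [4] determines the achievable rates of the message, the list and the equivocation. Its lists are exponentially long in the block length. Two questions are invisible on that scale.

- **(Q1)** Must the list grow when Alice's cheating probability tends to zero?
- **(Q2)** If not, what is the least possible list size?

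The difficulty is the following. By (c), each wrong candidate is rare. By (b), some wrong candidate appears with substantial probability. Occasionally many of them appear together, and then a short list violates (a).

For example, send many independent bits over an erasure channel, each repeated so often that the number $Z$ of lost bits is nearly Poisson with a fixed mean. Alice cannot predict which bits are lost, and Bob has $2^Z$ candidates. This answers (Q1) for the erasure channel. However, list error $\epsilon=e^{-\ell}$ requires a list of size $\exp(\Theta(\ell/\ln\ell))$.

Our first result is a code for which a list of size $O(\ell)$ suffices when Bob's min-entropy is below one bit. In this code the candidates are the vertices of a subcritical percolation cluster. Products of such codes give lists of size $O(\ell^{\lfloor r\rfloor+1})$ for $r$ bits of min-entropy.

Our second and main result is a converse for arbitrary deterministic codes on the erasure channel. Below one bit, the percolation code is asymptotically optimal, including its constant. At one bit its clusters become critical, and no other code avoids this obstacle: above one bit, every code needs a list of size at least $\ell^{2-o(1)}$. This answers (Q2) for $r<1$, and determines the exponent of $\ell$ for $1<r<2$. We do not determine the exponent for $r=1$ or $r\ge2$.

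Our third result answers (Q1) for every noisy non-redundant channel with a finite input alphabet. A bounded list always suffices, even against a dishonest sender.

Section II reviews earlier work, Section III formulates the problem, and Section IV states the results. Section V proves the converse, and Section VI proves the two direct theorems.

## II. Review of existing results

Winter, Nascimento and Imai [5] showed that a non-redundant discrete memoryless channel has commitment capacity $\max_P H(X|Y)$. Hayashi [4] recovered this rate by hashing a secure list code, and extended it to general output spaces. Colomer, Deppe, Boche and Winter [6] recently constructed commitments of superlinear length over Gaussian channels from deterministic identification codes. These works maximize the amount of committed information, and they do not consider lists of bounded size.

In coding theory, the closest results we know are threshold theorems for codes of large minimum distance, which go back to Tillich and Zémor [7]. Pernice, Sprumont and Wootters [8, Theorem 3] showed that an erasure list-decodable code with distance $\omega(\log L)$ is uniquely decodable at a slightly smaller erasure probability. Related results for linear codes are in [9]. We compare list decoding and unique decoding at the same erasure probability, so our question lies inside the threshold window. For worst-case erasures, Guruswami [10] showed that nonlinear codes can have exponentially shorter lists than linear codes. The percolation code is also nonlinear.

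In cryptography, Garg et al. [11] proved that one-way communication over an erasure channel cannot deliver exactly one of two messages without the sender knowing which. Agrawal et al. [12] showed that the bit oblivious-transfer channel is complete for such tasks, with inverse polynomial error. Our converse is another limit on how well a code can make events exclude each other.

The source of each technique is given where it is used.

## III. Problem setting

A channel $\boldsymbol W=\{W_x\}_{x\in\mathcal X}$ has a finite input alphabet and a measurable output space $\mathcal Y$. We write $w_x$ for the density of $W_x$ with respect to a finite measure $\mu$, and $\mathbb E_x$ for expectation under $W_x$. The channel is *noisy* if two distinct inputs have output distributions that are not mutually singular. It is *non-redundant* if no $W_x$ is a mixture of the others; this is Condition (W2) of [4].

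The *erasure channel* has $|\mathcal X|\ge2$. It erases each letter with probability $p\in(0,1)$ and otherwise delivers it unchanged.

A code with list size $L$ consists of a block length $n$, a finite message set $\mathcal M$, a deterministic encoder $\phi:\mathcal M\to\mathcal X^n$, and a decoder $\Psi$ that maps each output to a set of at most $L$ messages. The message $M$ is uniform, and $Y$ is the output of $n$ independent channel uses. We use the conditions of [4].

- **(A)** *Verifiability.* For every $m$, $\Pr[m\notin\Psi(Y)\mid X=\phi(m)]\le\epsilon$.
- **(B$\infty$)** *Concealing.* $H_\infty(M|Y)\ge r$. That is, Bob's best guess of $M$ from $Y$ is correct with probability at most $2^{-r}$.
- **(C)** *Binding for honest Alice.* For all $m'\ne m$, $\Pr[m'\in\Psi(Y)\mid X=\phi(m)]\le\delta$.
- **(D)** *Binding for dishonest Alice.* For every $x\in\mathcal X^n$, at most one message $m$ has $\Pr[m\in\Psi(Y)\mid X=x]>\delta$.

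Condition (B$\infty$) is the limit $\alpha\to\infty$ of the Rényi condition (B$\alpha$) of [4], and it implies that condition for every order.

**Definition 1.** For $G\in\{C,D\}$, let $L_G(\epsilon,r)$ be the least $L$ such that, for every $\delta>0$, some code with list size $L$ satisfies (A), (B$\infty$) and ($G$).

When $\epsilon+\delta<1$, Conditions (A) and (D) imply (C), and Conditions (A) and (C) imply that $\phi$ is injective. In particular $L_C\le L_D$.

We use the notation
$$\ell:=\ln\frac1\epsilon,\qquad \lambda_r:=2(1-2^{-r}),\qquad I(\lambda):=\lambda-1-\ln\lambda .$$
Note that $\lambda_r<1$ exactly when $r<1$. In the statements below, $\epsilon\to0$ with $r$ and the channel fixed.

## IV. Results

### A. Statements of results

**Theorem 1 (Converse).** On the erasure channel, the following hold.

(i) If $0<r<1$, then $L_C(\epsilon,r)\ge(1-o(1))\,\ell/I(\lambda_r)$.

(ii) If $r>1$, there is $c_r>0$ such that $L_C(\epsilon,r)\ge c_r\,\ell^2/(\ln\ell)^5$ for all sufficiently small $\epsilon$. $\square$

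**Theorem 2 (Direct part).** On the erasure channel, for $r>0$ and $m=\lfloor r\rfloor+1$,
$$L_D(\epsilon,r)\le(1+o(1))\left(\frac{\ell}{I(\lambda_{r/m})}\right)^{m}.\qquad\square$$

**Corollary 1.** On the erasure channel, for $G\in\{C,D\}$,
$$\lim_{\epsilon\to0}\frac{L_G(\epsilon,r)}{\ell}=\frac1{I(\lambda_r)}\quad(0<r<1),\qquad
\lim_{\epsilon\to0}\frac{\ln L_G(\epsilon,r)}{\ln\ell}=2\quad(1<r<2).\qquad\square$$

Neither limit depends on $p$ or on $|\mathcal X|$. For other channels we prove an upper bound only.

**Theorem 3.** For every noisy non-redundant channel with a finite input alphabet, every $r>0$ and every $\theta\in(0,1)$, we have $L_D(\epsilon,r)=O(\epsilon^{-1/\theta})$. $\square$

The next example shows that Theorem 1 does not extend to all channels.

**Example 1.** Consider the channel that takes two bits and erases exactly one of them, chosen uniformly. Put the message bits on the leaves of a complete binary tree of depth $h$. For each internal vertex, send the parities of its two subtrees. Exactly two messages agree with the output. They differ at the leaf reached from the root by following the erasures, and this leaf is uniform. Thus (A), (B$\infty$) and (C) hold with $L=2$, $\epsilon=0$, $r=1$ and $\delta=2^{-h}$. $\square$

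### B. Outline of proof of converse theorem

Call two codewords adjacent if no other codeword lies between them. The $N$ candidates left by the channel form a connected graph. Hence the transmitted word has on average at least $2\mathbb E[1-1/N]\ge\lambda_r$ neighbours among them.

We grow a tree of codewords, using a fresh erasure pattern for each edge. Lemma 2 arranges that different edges change disjoint sets of coordinates. Lemma 3 shows that a single erasure pattern produces such a tree at least as often as independent patterns do, up to an error proportional to $\epsilon$.

There are then two possibilities. If two branches often combine into a further codeword, then $t$ branches yield about $t^2$ candidates, and the list must be nearly quadratic in $\ell$. Otherwise the candidates multiply at least as fast as a Poisson branching process of mean $\lambda_r$. This is impossible for $\lambda_r>1$, and it gives the constant $I(\lambda_r)$ for $\lambda_r<1$.

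## V. Proof of converse theorem

We fix a code satisfying (A), (B$\infty$) and (C). We may assume that $\epsilon$ is small, that $L\le\ell^2$, and that $\delta$ is as small as we wish in terms of $\epsilon$, $L$ and the channel. Put $\lambda=\lambda_r$.

### A. Preparation

Let $E\subset\{1,\dots,n\}$ be the random set of erased coordinates. Let $D(c,c')$ be the set of coordinates where two words differ. For a set or tuple $S$ of words, let $V(S)$ be the set of coordinates on which $S$ is not constant.

The *class* of a codeword $c$ is
$$K(c,E)=\{c':D(c,c')\subset E\},$$
where $c'$ ranges over the code, and $N$ denotes its size. Given the output, the transmitted word is uniform on its class. Therefore
$$\mathbb E[1/N]\le2^{-r},\qquad \Pr[N>L]\le(L+1)\epsilon. \tag{1}$$

We will condition on part of the erasure pattern, which turns the code into a mixture of codes with repeated words. A *system* is a finite probability space $(\Omega,\pi)$ that is partitioned into groups, with $\pi$ constant on each group and with a word of $\mathcal X^n$ attached to each element. Classes are defined as above, within each group. Unless stated otherwise, $c$ has distribution $\pi$ and is independent of $E$. Then $c$ is again uniform on its class.

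A class is *tame* if it has at most $L$ elements and their words are distinct. Otherwise it is *wild*. Enlarging $E$ keeps a wild class wild.

We use the following identity twice. Let $E'$ be obtained from $E$ by resampling the coordinates in a set $U$. For a function of $E$, write $\Delta_if(E)=f(E\cup\{i\})-f(E\setminus\{i\})$, and let $\Delta_i'$ act on $E'$ in the same way. For any function $\Phi$, removing $i$ from $U$ increases $\mathbb E\,\Phi(E,E')$ by
$$p(1-p)\,\mathbb E[\Delta_i\Delta_i'\Phi(E,E')]. \tag{2}$$
This follows by conditioning on the other coordinates.

### B. Reduction to disjoint sets of coordinates

The first lemma is proved in Appendix A.

**Lemma 1.** For all $d$, $L$ and $\tau>0$, there is a number $N_0$, independent of $n$, with the following property. Every set $\mathcal F$ of words within distance $d$ of a word $c$ has a subset $\mathcal F_0$ of size at most $N_0$ such that
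$$\Pr\big[\,|\mathcal F_E|\le L,\ \mathcal F_E\not\subset\mathcal F_0\,\big]\le\tau,$$
where $\mathcal F_E=\{c'\in\mathcal F:D(c,c')\subset E\}$. $\square$

The next lemma uses a random restriction, in the spirit of the pinning argument of [13].

**Lemma 2.** If $\delta$ is sufficiently small, there is a system with the following properties.

- **(S1)** $\mathbb E[1/N]\le2^{-r}$.
- **(S2)** The class is wild with probability at most $\epsilon_1:=6L\epsilon$.
- **(S3)** For independent $E,E'$, the probability that $K=K(c,E)$ and $K'=K(c,E')$ are both tame and $V(K)\cap V(K')\ne\emptyset$ is at most $\epsilon$. $\square$

*Proof.* Choose $\kappa_0\in(0,1)$, and then $d$, such that
$$\frac{L^2}{p(1-p)\ln(1/\kappa_0)}\le\epsilon,\qquad L^2(1-\kappa_0)^d\le\epsilon .$$

**Step 1:** Close pairs.

Call a member of a class *bad* if it is missing from Bob's list, or if the list contains another member within distance $d$ of it. Apply Lemma 1 with $\tau=\epsilon$ to the other codewords within distance $d$ of the transmitted word. By (A) and (C), the probability that $N\le L$ and the transmitted word is bad is at most $2\epsilon+N_0\delta$. We take $\delta\le\epsilon/N_0$.

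A class with two members within distance $d$ of each other has a bad member. Since the transmitted word is uniform on its class,
$$\Pr[N\le L\text{ and two members are within distance }d]\le3L\epsilon. \tag{3}$$

**Step 2:** Choice of the restriction.

Let $U$ contain each coordinate independently with probability $\kappa$, and obtain $E'$ by resampling $E$ on $U$. Put
$$f(E)=\min(|K(c,E)|,L),\qquad \psi(\kappa)=\mathbb E[f(E)f(E')]\in[0,L^2].$$
By (2),
$$-\psi'(\kappa)=p(1-p)\sum_i\mathbb E[\Delta_if(E)\,\Delta_if(E')].$$
We always have $\Delta_if\ge0$, and $\Delta_if(E)\ge1$ when $|K|\le L$ and $i\in V(K)$. The product $\Delta_if(E)\Delta_if(E')$ is independent of the event $i\in U$. Hence
$$\Pr\big[\,|K|,|K'|\le L,\ U\cap V(K)\cap V(K')\ne\emptyset\,\big]\le\frac{-\kappa\psi'(\kappa)}{p(1-p)}. \tag{4}$$
Integrating against $d\kappa/\kappa$ over $[\kappa_0,1]$ shows that the right side is at most $\epsilon$ for some $\kappa\ge\kappa_0$. We fix this $\kappa$.

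**Step 3:** Construction of the system.

Let $\Omega$ be the set of triples $(U,E\setminus U,c)$, with their joint distribution. Two triples are in the same group if their first two entries coincide and their codewords agree outside $U\cup E$. The word of a triple is $c$ on $U$ and a fixed letter elsewhere.

The distribution of $N$ is unchanged, so (1) gives (S1). Inequality (4) gives (S3). By (1), (3) and the choice of $d$, the class is wild with probability at most $(L+1)\epsilon+3L\epsilon+\epsilon\le\epsilon_1$. $\blacksquare$

The rest of this section takes place in this system.

### C. Superposition of independent erasure patterns

For a tuple $S$ of elements of one group, let $\pi(S)$ be the common value of $\pi$ on its entries, and put
$$\rho(S)=\Pr[\text{all entries of }S\text{ lie in one tame class}].$$
The *span* of $S$ is $K(c,V(S))$, where $c$ is any entry. It is the smallest class containing $S$, so $\rho(S)>0$ exactly when the span is tame. All sums below run over tuples within one group.

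Let $T$ be a tree, and let $S=(c_v)$ be indexed by its vertices. Put
$$\rho_T(S)=\prod_{uv\in T}\rho(c_u,c_v),$$
where the product is over the edges. We call $S$ *separated* if the sets $D(c_u,c_v)$, for $uv\in T$, are pairwise disjoint.

**Lemma 3.** For every tree $T$ with $j$ edges,
$$\sum_S\pi(S)\big[\rho_T(S)-\rho(S)\mathbf 1\{S\text{ separated}\}\big]_+\le5jL^j\epsilon_1.\qquad\square$$

Without tameness and separation, this would follow from Harris's inequality [14]. We need a truncated version because (A) gives no bound on the size of wild classes.

*Proof.* **Step 1:** Attaching one element.

Fix $c$, and let $\epsilon(c)$ be the probability that its class is wild. We show that
$$\sum_{Z,\,c'}\big[\rho(c,Z)\rho(c,c')-\rho(c,Z,c')\big]_+\le4L^j\epsilon(c), \tag{5}$$
where $Z$ runs over tuples of length $j-1$. Let $\mathcal R$ be the set of $(Z,c')$ for which the bracket is positive. Call $E$ tame or wild according to $K(c,E)$, and define
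$$(a(E),b(E))=\begin{cases}(N^{j-1},\,N)&E\text{ tame},\\(2L^{j-1},\,2L)&E\text{ wild},\end{cases}$$
$$\Phi(E,E')=\begin{cases}\big|\mathcal R\cap\big(K(c,E)^{j-1}\times K(c,E')\big)\big|&E,E'\text{ tame},\\ a(E)\,b(E')&\text{otherwise}.\end{cases}$$
For $E_0\subset E_1$ and $E_0'\subset E_1'$, write $\Phi_{uv}=\Phi(E_u,E_v')$, $a_u=a(E_u)$ and $b_v=b(E_v')$. Then $\Phi_{11}-\Phi_{10}-\Phi_{01}+\Phi_{00}\ge0$, as the following cases show.

- If all four patterns are tame, the expression counts a subset of $\mathcal R$.
- If $E_0$ or $E_0'$ is wild, it equals $(a_1-a_0)(b_1-b_0)$.
- If only $E_1$ is wild, then $\Phi_{11}-\Phi_{10}=2L^{j-1}(b_1-b_0)\ge\Phi_{01}-\Phi_{00}$. The case where only $E_1'$ is wild is analogous.
- If exactly $E_1$ and $E_1'$ are wild, then $\Phi_{11}=4L^j$ and $\Phi_{10},\Phi_{01}\le2L^j$.

Applying (2) to one coordinate at a time gives $\mathbb E\,\Phi(E,E')\le\mathbb E\,\Phi(E,E)$ for independent $E,E'$. The left side is at least $\sum_{\mathcal R}\rho(c,Z)\rho(c,c')$. The right side equals $\sum_{\mathcal R}\rho(c,Z,c')+4L^j\epsilon(c)$. This proves (5).

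**Step 2:** Induction.

The lemma is trivial for $j\le1$. Remove a leaf, with entry $c'$, that is attached to a vertex with entry $c$. Let $T^-$ and $S^-$ be what remains. The bracket in the lemma is at most the sum of
$$\big[\rho_{T^-}(S^-)-\rho(S^-)\mathbf 1\{S^-\text{ separated}\}\big]_+\,\rho(c,c'),$$
$$\big[\rho(S^-)\rho(c,c')-\rho(S)\big]_+,$$
and
$$\rho(S^-)\rho(c,c')\,\mathbf 1\{V(S^-)\cap D(c,c')\ne\emptyset\}.$$
Sum these with weight $\pi(S)$. The first contributes at most $5(j-1)L^j\epsilon_1$, by induction and because $\sum_{c'}\rho(c,c')\le L$. The second contributes at most $4L^j\epsilon_1$, by (5) and (S2). The third contributes at most $L^j\epsilon$, by (S3). $\blacksquare$

### D. Random trees of codewords

An element $u$ is *between* $c$ and $c'$ if all three are in one group and $D(c,u)\cap D(u,c')=\emptyset$. In that case $D(c,c')$ is the disjoint union of these two sets. Two distinct elements are *adjacent* if their span is tame and no third element is between them.

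By induction on the distance, the adjacency graph of a tame class is connected, so it has at least $N-1$ edges. Put
$$\deg c=\sum_{c'\text{ adjacent to }c}\rho(c,c'),\qquad \bar\lambda=\sum_c\pi(c)\deg c .$$
Then (S1) and (S2) give
$$\bar\lambda\ge2\,\mathbb E[1-1/N;\ \text{tame}]\ge\lambda-2\epsilon_1. \tag{6}$$

Consider the Markov chain that moves from $c$ to an adjacent $c'$ with probability $\rho(c,c')/\deg c$. It is reversible with respect to $\pi(c)\deg c/\bar\lambda$. Let $\mathbb P_T$ be the law of this stationary chain indexed by a tree $T$ with $j\ge1$ edges. If $d_v$ is the degree of $v$ in $T$, then on the support of $\mathbb P_T$,
$$\pi(S)\rho_T(S)=\bar\lambda^{\,j}\,\mathbb P_T(S)\prod_v\Big(\frac{\deg c_v}{\bar\lambda}\Big)^{d_v-1}. \tag{7}$$
Put $j_*=\ell/(10\ln\ell)$. Part (i) of the next lemma is a form of Sidorenko's inequality for trees [15].

**Lemma 4.** (i) For every subset $\mathcal B$ of the support of $\mathbb P_T$,
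$$\sum_{S\in\mathcal B}\pi(S)\rho_T(S)\ge\big(\bar\lambda\,\mathbb P_T(\mathcal B)\big)^j .$$

(ii) Uniformly over trees with $j\le j_*$ edges, $S$ is separated and has a tame span with $\mathbb P_T$-probability $1-O(1/\ell)$. $\square$

*Proof.* Put $x_v=\deg c_v/\bar\lambda$. By stationarity, $\mathbb E[1/x_v]\le1$. Since $\sum_v(d_v-1)=j-1$, Hölder's inequality gives
$$\mathbb P_T(\mathcal B)^j\le\mathbb E\Big[\mathbf 1_{\mathcal B}\prod_vx_v^{d_v-1}\Big]\prod_v\mathbb E[1/x_v]^{d_v-1}.$$
Together with (7), this proves (i).

The probability that some $\deg c_v$ is below $\ell^{-2}$ is at most $(j+1)\ell^{-2}/\bar\lambda$. Outside this event, (7) gives $\mathbb P_T(S)\le\ell^{2j}\pi(S)\rho_T(S)/\bar\lambda$. By Lemma 3 and $L\le\ell^2$, the failure probability in (ii) is at most
$$\big((j+1)\ell^{-2}+5j\ell^{4j}\epsilon_1\big)/\bar\lambda .$$
This is $O(1/\ell)$, because $\ell^{4j}\le e^{0.4\ell}$ and $\epsilon_1\le6\ell^2e^{-\ell}$. $\blacksquare$

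We call $S$ *clean* if the following three conditions hold.

- Each edge of $T$ carries an adjacent pair.
- $S$ is separated and has a tame span.
- For all vertices $v,v'$, the only elements between $c_v$ and $c_{v'}$ are the entries on the path from $v$ to $v'$.

The entries of a clean tuple are distinct, and all entries on a path do lie between the entries at its ends. Let $\beta_j$ be the probability that a stationary walk with $j$ steps is not clean.

**Lemma 5.** Uniformly for $j\le j_*$,
$$\beta_j=O\Big(\frac{Lj^3(\ln\ell)^2}{\ell^2}+\frac j\ell\Big).\qquad\square$$

*Proof.* Say that $c'$ and $c''$ *cross at* $c$ if, for some $u$ in their group, $D(c,u)$ is contained in $D(c,c')\cup D(c,c'')$ and meets both sets.

**Step 1:** An extra element produces a crossing.

Let $c_0,\dots,c_j$ be a separated walk with tame span that is not clean, and put $D_a=D(c_{a-1},c_a)$. An element between two entries is also between $c_0$ and $c_j$. Hence some $u$ outside the walk is between $c_0$ and $c_j$. Its word agrees with $c_j$ on the nonempty set $A=D(c_0,u)$, and with $c_0$ elsewhere.

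Let $a$ be the largest index with $A\cap D_a\ne\emptyset$, and put $B=D_1\cup\dots\cup D_{a-1}$. If $A\supset B$, then $u$ is between $c_{a-1}$ and $c_a$, contrary to their adjacency. Therefore $a\ge2$, and
$$D(c_{a-1},u)=(B\setminus A)\cup(A\cap D_a)$$
has two nonempty parts. So $c_0$ and $c_a$ cross at $c_{a-1}$. Let $\chi_a$ be the probability of this crossing. By Lemma 4(ii),
$$\beta_j\le\sum_{a=2}^j\chi_a+O(1/\ell).$$

**Step 2:** Crossings fill the list.

Put $t=\lfloor j_*/j\rfloor\ge j_*/(2j)$. Let $T$ consist of a centre, $t$ legs of length $a-1$, and $t$ further legs of length $1$. By reversibility, each of the $t^2$ pairs formed by one leg of each kind has ends that cross at the centre with probability $\chi_a$.

Suppose that $S$ is separated and has a tame span. A witness $u$ for a crossing lies in the span. It differs from the centre on the coordinates of exactly two legs, so it determines the pair. Thus at most $L$ pairs cross. Lemma 4(ii) gives $t^2\chi_a\le L+O(t^2/\ell)$, and we sum over $a$. $\blacksquare$

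### E. Proof of Theorem 1(ii)

Here $\lambda>1$. Let $T$ be the path with $j=\lceil6\ln\ell/\ln\lambda\rceil$ edges. A clean walk is determined by its ends, so
$$\sum_{S\text{ clean}}\pi(S)\rho(S)\le\mathbb E[N;\ \text{tame}]\le L .$$
Lemmas 3 and 4(i) now give
$$\big(\bar\lambda(1-\beta_j)\big)^j\le L+5jL^j\epsilon_1\le\ell^3\le\lambda^{j/2}.$$
By (6), $\beta_j\ge1-\lambda^{-1/2}-o(1)$. Lemma 5 then implies $L\ge c_r\ell^2/(\ln\ell)^5$. $\blacksquare$

### F. Transfer of the tail bound to smaller sizes

Condition (A) bounds the tail of $N$ only at the size $L$. To obtain the exact constant, we transfer this bound to smaller sizes with almost no loss in the exponent. Put $q(s)=\Pr[N>s]$.

**Lemma 6.** For all integers $a\ge2$ and $s\ge1$,
$$q(s)\le\epsilon_1+2(s+1)^{\log_2a}\big(q(as)+a^2\epsilon\big)^{1/a}.\qquad\square$$

*Proof.* Colour the coordinates independently and uniformly with $a$ colours. Seen from $c$, an element with a different word receives the colour of the first coordinate where it differs from $c$.

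Let $B_i$ be the event that at least $s$ members of $K(c,E)$ have colour $i$. Given $c$ and the colouring, these events are increasing in $E$. Together they imply $N>as$. Harris's inequality [14] says that increasing events are positively correlated under a product measure. Hence, for independent patterns $E_1,\dots,E_a$,
$$q(as)\ge\Pr[E_i\in B_i\text{ for all }i].$$

For a tame class, let $h(c,E)$ be the probability of $B_i$ over the colouring. It does not depend on $i$. Put $h=0$ for a wild class. If the classes $K(c,E_i)$ are tame and the sets $V(K(c,E_i))$ are pairwise disjoint, the $a$ events depend on the colours of disjoint sets of coordinates. So (S3) and Jensen's inequality give
$$q(as)\ge\mathbb E\prod_ih(c,E_i)-a^2\epsilon\ge(\mathbb Eh)^a-a^2\epsilon. \tag{8}$$

In a tame class with $N>s$, choose disjoint subsets of size $s+1$ that cover at least half of the class. For $c$ in one of these subsets, let $k(c)$ be the number of distinct coordinates at which other members of the subset first differ from $c$. Then $h(c,E)\ge a^{-k(c)}$.

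The number $k(c)$ is the depth of $c$ in the prefix tree of the subset, after vertices with one child are suppressed. Every internal vertex has at least two children, so $\sum_c2^{-k(c)}\ge1$. By convexity, the average of $a^{-k(c)}$ over the subset is at least $(s+1)^{-\log_2a}$. Therefore
$$\mathbb Eh\ge\tfrac12(s+1)^{-\log_2a}\,(q(s)-\epsilon_1).$$
Combining this with (8) proves the lemma. $\blacksquare$

### G. Proof of Theorem 1(i)

Suppose that $L\le\ell/J$ along a sequence $\epsilon\to0$, for some $J>I(\lambda)$. We may take $L=\lfloor\ell/J\rfloor$ from the start. Fix $z$ and $J'$ with $I(\lambda)<\ln z<J'<J$.

**Step 1:** An exponential tail.

Put $u(s)=q(s)+\ell^2\epsilon$ and $\varphi(s)=-s^{-1}\ln u(s)$. For small $\epsilon$ we have $\epsilon_1\le\ell^2\epsilon\le1$. For $2\le a\le\ell$, Lemma 6 therefore gives $u(s)\le4(s+1)^{\log_2a}u(as)^{1/a}$. Equivalently,
$$\varphi(s)\ge\varphi(as)-\frac{\ln4+\log_2a\cdot\ln(s+1)}s. \tag{9}$$

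If $L^{1/3}\le s\le L^{2/3}$, take $a=\lceil L/s\rceil$. Then $u(as)\le2\ell^2\epsilon$ by (S2), and $as\le L+L^{2/3}$. So (9) gives $\varphi(s)\ge J-o(1)$, uniformly in this range.

If $2\le s<L^{1/3}$, apply (9) with $a=s$, and keep squaring until that range is reached. The losses add up to $O((\ln s)^2/s)$. Hence there is a constant $C$, independent of $\epsilon$, with
$$q(s)\le Ce^{-J's}\qquad(0\le s\le L^{2/3}).$$
Consequently, for each fixed $j_0$,
$$\mathbb E\Big[\sum_{i\le j_0}\binom{N-1}i(z-1)^i;\ \text{tame}\Big]\le\mathbb E\big[z^N;\ N\le L^{2/3}\big]+o(1)\le C'+o(1), \tag{10}$$
where $C'$ does not depend on $j_0$.

**Step 2:** Counting subsets by trees.

Let $T$ be a rooted tree, taken up to isomorphism, with $j$ edges and $b$ leaves other than the root. Put
$$\omega(T)=\frac{(z-1)^bz^{j-b}}{|\mathrm{Aut}\,T|}.$$
The numerator equals $\sum_B(z-1)^{|B|}$, where $B$ runs over the sets of non-root vertices that contain those $b$ leaves.

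Fix a tame class and a member $c$. Let $S$ be a clean tuple in this class with root entry $c$. The set $\{c_v:v\in B\}$ determines the set of all entries of $S$, as the elements between $c$ and one of its points. It also determines the edges, as the adjacent pairs of entries. So it determines $T$, and it determines $(S,B)$ up to an automorphism. Thus the left side of (10) is at least
$$\sum_{T:\ 1\le j\le j_0}\omega(T)\sum_{S\text{ clean}}\pi(S)\rho(S). \tag{11}$$

Fix $T$. Since $L=O(\ell)$, Lemma 4(ii) together with Lemma 5, applied to each path of $T$, gives $\mathbb P_T(\text{clean})\to1$. By Lemma 3, Lemma 4(i) and (6), the inner sum in (11) is at least $\lambda^j-o(1)$. Letting $\epsilon\to0$ and then $j_0\to\infty$, we obtain
$$\Gamma:=\sum_T\omega(T)\lambda^{j}\le1+C'<\infty .$$
Here the sum is over all finite rooted trees, including the single vertex.

**Step 3:** Divergence of $\Gamma$.

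A rooted tree is a multiset of branches attached to its root. The total weight of all possible branches is
$$\lambda\big[(z-1)+z(\Gamma-1)\big]=\lambda(z\Gamma-1).$$
The exponential formula gives $\Gamma=e^{\lambda(z\Gamma-1)}$. With $x=\lambda z\Gamma$, this reads
$$\lambda ze^{-\lambda}=xe^{-x}\le e^{-1}.$$
Hence $\ln z\le I(\lambda)$, contrary to the choice of $z$. $\blacksquare$

## VI. Proof of direct theorems

In this section, $o(1)$ refers to an inner block length $k\to\infty$, with $\epsilon$ fixed. Other symbols are local to each proof.

### A. Proof of Theorem 2

The code is a union of cosets of the cycle code of a graph. Percolation was used to analyse cycle codes in [16], and this union is the vertex set of the $\mathbb Z/2$-homology cover used in [17]. The count of components is that of Erdős and Rényi [18].

Fix $\lambda_{r/m}<\lambda'<\lambda''<1$, and put $\gamma=\epsilon/(2m)$. Choose $g\ge3$ with $\sum_{i>g}(\lambda')^i\le\gamma$.

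**Step 1:** The graph.

Put $\Delta=\lambda'p^{-k}$ and $v=\lceil\Delta^{g+1}\rceil$. Consider the random graph on $v$ vertices with edge probability $\Delta/v$. Since $\Delta/\ln v\to\infty$, with probability $1-o(1)$ it is connected and all its degrees are $(1+o(1))\Delta$.

The expected number of cycles of length $i$ is at most $\Delta^i/(2i)$. By Markov's inequality, with probability $1-o(1)$ there are at most $v$ cycles of length at most $g$. With probability at least $1/2$, the sum of $p^{k\cdot\text{length}}$ over the longer cycles is at most $\gamma$.

Fix a graph with all these properties. Delete an edge of a remaining cycle of length at most $g$, and repeat until there is none. The graph stays connected and retains $(1+o(1))v\Delta/2$ edges.

**Step 2:** The code.

Fix a vertex $u_0$. A message is a set $F$ of edges whose set of odd-degree vertices is $\{u_0\}\triangle\{u\}$ for some vertex $u$. By connectivity, each $u$ corresponds to one coset of the cycle space, so $u$ is uniform. Using two letters of $\mathcal X$, Alice sends the indicator of each edge $k$ times.

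Let $R$ be the set of completely erased edges. It contains each edge independently with probability $p^k$. The class of $F$ consists of the messages $F'$ with $F\triangle F'\subset R$.

Adding to $F$ a path in $R$ that starts at $u$ gives such a message. Hence $N$ is at least the size $N_u$ of the component of $u$ in $R$. If $R$ is a forest, every member of the class arises from a unique such path, and $N=N_u$. The expected number of cycles in $R$ is at most $\gamma$.

**Step 3:** Concealing and list size.

The number of components of $R$ is at most $v-|R|$ plus the number of its cycles. Thus
$$\mathbb E[1/N]\le\mathbb E[1/N_u]=\frac{\mathbb E[\text{number of components}]}v\le1-\frac{\lambda'}2+o(1)<2^{-r/m}$$
for large $k$.

Let $\Delta'$ be the maximum degree, so that $\Delta'p^k\le\lambda''$ for large $k$. If $N_u>s$, then exploring the first $s$ vertices of the component finds at least $s$ edges of $R$ in at most $s\Delta'$ trials. The Chernoff bound gives $\Pr[N_u>s]\le e^{-sI(\lambda'')}$ for every $u$. With $s=\lceil\ln(1/\gamma)/I(\lambda'')\rceil$, every message has $\Pr[N>s]\le2\gamma$.

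Take the product of $m$ copies of this code. Bob lists the class if its size is at most $s^m$, and otherwise lists nothing. Conditions (A) and (B$\infty$) hold.

**Step 4:** Binding for dishonest Alice.

Two codewords differ in at least $k$ coordinates. So any input differs from one of them in at least $k/2$ coordinates. That codeword is listed only if all these coordinates are erased. Hence (D) holds with $\delta=p^{k/2}$.

Letting $k\to\infty$ gives $L_D(\epsilon,r)\le s^m$. Since $\lambda''$ can be arbitrarily close to $\lambda_{r/m}$, the theorem follows. $\blacksquare$

### B. Proof of Theorem 3

Repetition codes do not satisfy (D) on a general channel, because Alice can send a word halfway between two codewords. We use random inner codes instead. Bob adds a test that such inputs fail, and that honest inputs fail much less often than they suffer a decoding error.

Choose $\rho\in(\theta,1)$ and $\beta>1$ with $\beta\theta<\rho$, and put $s=1/(1+\rho)$. The following lemma is proved in Appendix B.

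**Lemma 7.** There are two letters $0,1\in\mathcal X$, a distribution $P=(1-a,a)$ on them with $0<a\le1/2$, and a bounded function $f$ on $\{0,1\}^2\times\mathcal Y$ such that
$$\mathbb E_x[f(b,b',Y)+f(b',b,Y)]>0\quad\text{for all }x\in\mathcal X\text{ and }b,b'\in\{0,1\}, \tag{12}$$
and
$$G_f:=\sum_bP(b)\,\mathbb E_b\Big[\Big(\sum_{b'}P(b')e^{f(b,b',Y)}\Big)^\rho\Big]<G:=\int\Big(\sum_bP(b)w_b^s\Big)^{1+\rho}d\mu. \tag{13}$$
$\square$

**Step 1:** The size of the inner code.

For a word $c\in\{0,1\}^k$, let
$$\sigma(c,y)=P^k\{c':w_{c'}(y)\ge w_c(y)\}$$
be its pairwise error probability. Then $\sigma\ge a^k$, and
$$P^k\{c:\sigma(c,y)\le t\}\le t\quad\text{for all }y\text{ and }t>0. \tag{14}$$
Let $\sigma_0$ be the value of $\sigma$ at a word drawn from $P^k$ and its channel output. Put $\eta(J)=\mathbb E[1-(1-\sigma_0)^J]$. This is the probability that at least one of $J$ independent words is as likely as the transmitted word, or more likely.

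Choose the positive integer $J$ that maximizes $\eta(J)J^{-\rho}$, and write $\eta=\eta(J)$. For $0<t\le J$,
$$\Pr[J\sigma_0\ge t]\le2\,\eta(\lceil J/t\rceil)\le4\eta\,t^{-\rho}. \tag{15}$$
For $t>J$, the probability is zero. Put $\kappa=1+k\ln(1/a)$. Integrating (15) and (14), with $a^k\le\sigma\le1$, gives
$$\mathbb E(J\sigma_0)^\rho\le4\eta\kappa,\qquad \sum_c\frac{P^k(c)}{\sigma(c,y)}\le\kappa .$$
As in Arıkan's guessing bound [19], Hölder's inequality gives
$$\Big(\sum_cP^k(c)w_c(y)^s\Big)^{1+\rho}\le\kappa^\rho\sum_cP^k(c)w_c(y)\sigma(c,y)^\rho .$$
Integrating over $y$, we obtain
$$J^\rho G^k\le4\eta\kappa^2. \tag{16}$$

**Step 2:** The code.

Fix $h>0$ with $6e^{-h/2}\le2^{-r}$. We use $B=\lceil h/\eta\rceil$ blocks, so $B\eta\le h+1$. Each block has its own codebook of $J+1$ words, all drawn independently from $P^k$. A message selects one index in each block.

In a block with output $y$, Bob *rejects* the index $j$ if
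$$\sum_{i=1}^kf(c_{j,i},c_{j',i},y_i)\ge0\quad\text{for some }j'\ne j .$$
He also gives the indices weights proportional to $\sigma(c_j,y)^{-\beta}$, normalized to sum to one. The weight of a message is the product of the weights of its indices. Bob lists the messages that have weight at least $1/L$ and contain no rejected index. There are at most $L$ of them.

**Step 3:** Binding and concealing.

Fix any codebooks, any input, and two messages. In some block they have indices $j\ne j'$. By (12), the test statistic for $(j,j')$ or the one for $(j',j)$ has mean at least a positive constant times $k$. By Hoeffding's inequality, the corresponding index is rejected except with probability $e^{-\Omega(k)}$. So (D) holds with $\delta=e^{-\Omega(k)}$.

Averaged over the codebooks, maximum-likelihood decoding with uniform tie-breaking fails in each block with probability at least $\eta/2$. Bob's average guessing probability is therefore at most $(1-\eta/2)^B\le e^{-h/2}$.

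**Step 4:** Verifiability.

Gallager's bound $\min(1,x)\le x^\rho$ [20] shows that the transmitted index of a block is rejected with average probability at most $J^\rho G_f^k$. By (13) and (16), the sum over all blocks is at most $4(h+1)\kappa^2(G_f/G)^k=o(1)$.

The transmitted index has weight $1/(1+\Sigma)$, where $\Sigma=\sum_{j=1}^J(\sigma_0/\sigma_j)^\beta$ and $\sigma_1,\dots,\sigma_J$ belong to the other words. Condition on the transmitted word and the output. By (14), the conditional probability of $\Sigma\ge x$ is at most
$$J\int_0^1\min\big(1,(\sigma_0/t)^\beta/x\big)\,dt\le\frac\beta{\beta-1}\,J\sigma_0\,x^{-1/\beta}.$$
Take the minimum with $1$ and average, using (15) and $\rho<1$. This gives $\Pr[\Sigma\ge x]\le C_1\eta\,x^{-\rho/\beta}$ for all $x>0$. Since $\theta<\rho/\beta<1$, it follows that
$$\mathbb E(1+\Sigma)^\theta\le1+C_2\eta .$$
The constants depend only on $\rho$, $\beta$ and $\theta$. By independence of the blocks and Markov's inequality, the transmitted message has weight below $1/L$ with probability at most $e^{C_2(h+1)}L^{-\theta}$.

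For a suitable $L=O(\epsilon^{-1/\theta})$ and all large $k$, the average list error is thus at most $\epsilon/6$. By Markov's inequality, some choice of codebooks has average list error at most $\epsilon/2$ and guessing probability at most $3e^{-h/2}$. Keep only the messages whose list error is at most $\epsilon$. At least half remain, so the guessing probability at most doubles. The resulting code satisfies (A), (B$\infty$) and (D). $\blacksquare$

## VII. Conclusion

On every noisy non-redundant channel with a finite input alphabet, the binding error of a secure list code can tend to zero while the list stays bounded. For deterministic encoders on the erasure channel, we have found the least list size asymptotically when the min-entropy is below one bit. We have also shown that its exponent in $\ln(1/\epsilon)$ jumps from $1$ to $2$ as the min-entropy passes one bit.

The converse uses binding only to obtain (3). It therefore also applies to ordinary codes whose minimum distance is sufficiently large in terms of $\epsilon$, $L$ and the channel.

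Several cases remain open. At $r=1$, Theorems 1 and 2 and monotonicity in $r$ give $L_G/\ell\to\infty$ and $L_G=O(\ell^2)$. For $r\ge2$, the exponent lies between $2$ and $\lfloor r\rfloor+1$. We conjecture that the upper value is correct for every non-integer $r$. Stochastic encoders are not covered by our converse.

## Appendix A. Proof of Lemma 1

The induction on $d$ follows the proof of the sunflower lemma [21]. We may put $c$ itself into $\mathcal F_0$ if it belongs to $\mathcal F$. This settles $d=0$ and lets us assume $c\notin\mathcal F$.

Choose $t$ such that a binomial variable with parameters $t$ and $p^d$ is at most $L$ with probability at most $\tau$. If $\mathcal F$ contains $t$ words whose sets $D(c,c')$ are pairwise disjoint, then $\Pr[|\mathcal F_E|\le L]\le\tau$, and we take $\mathcal F_0=\emptyset$.

Otherwise, a maximal disjoint subfamily gives at most $td$ coordinates that meet every $D(c,c')$. Partition $\mathcal F$ into at most $t'=td|\mathcal X|$ parts, so that all words of a part have a common letter different from $c_i$ at a common coordinate $i$.

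If $i\notin E$, no word of that part is in $\mathcal F_E$. If $i\in E$, membership in $\mathcal F_E$ is unchanged when the common letter is replaced by $c_i$. This replacement maps the part injectively to words within distance $d-1$ of $c$. Apply the induction hypothesis to each part with $\tau/t'$, and take the union of the resulting subsets. $\blacksquare$

## Appendix B. Proof of Lemma 7

Choose letters $0,1$ whose output distributions are not mutually singular. Since $W_0\ne W_1$, we can order them so that $\Lambda=w_1/w_0$ is not $W_0$-almost surely constant.

Let $\mathcal K$ be the convex hull of all the $W_x$. By non-redundancy and separation in $L^1(\mu)$, there is a bounded function $\xi$ with $\mathbb E_0\xi=0$ and $\mathbb E_x\xi>0$ for $x\ne0$. Such functions are also the basis of the binding test in [4].

**Step 1:** A distribution that Alice cannot imitate.

Put $g=\sum_bP(b)w_b^s$, and consider the probability density
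$$\Pi(b,b',y)=G^{-1}P(b)P(b')\,w_b(y)^sw_{b'}(y)^s\,g(y)^{\rho-1},$$
taken as zero where $g=0$. Two of its conditional output densities are
$$\Pi_{00}\propto w_0\,(1-a+a\Lambda^s)^{\rho-1},\qquad \Pi_{01}\propto w_0\Lambda^s(1-a+a\Lambda^s)^{\rho-1}.$$
We show that one of them lies outside $\mathcal K$ for small $a>0$. Let $Q\ne W_0$ be the distribution with density proportional to $w_0\Lambda^s$.

If $Q\notin\mathcal K$, then $\Pi_{01}\notin\mathcal K$ for small $a$, because $\Pi_{01}\to Q$ in $L^1$ as $a\to0$.

If $Q\in\mathcal K$, then $\mathbb E_Q\xi>0$. The function $a\mapsto\mathbb E_0[\xi\,(1-a+a\Lambda^s)^{\rho-1}]$ vanishes at $a=0$, and its derivative there is $(\rho-1)\mathbb E_0[\xi\Lambda^s]<0$. For small $a>0$, the mean of $\xi$ under $\Pi_{00}$ is therefore negative, so $\Pi_{00}\notin\mathcal K$.

**Step 2:** The test.

Take a bounded function with nonnegative mean on $\mathcal K$ and negative mean under the conditional distribution found in Step 1. Use it for that pair $(b,b')$, use zero for the other pairs, and add a small positive constant. This gives a bounded $\zeta$ with
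$$\mathbb E_x\,\zeta(b,b',Y)>0\ \text{ for all }x,b,b',\qquad \mathbb E_\Pi\zeta<0 .$$

Let $l_A(b,b',y)$ be $\ln(w_{b'}(y)/w_b(y))$ clipped to $[-A,A]$, with value zero where both densities vanish. Put $f=s\,l_A+t\zeta$ with $t>0$. Since $l_A$ is antisymmetric in $(b,b')$, inequality (12) holds.

As $A\to\infty$, dominated convergence gives
$$G_f\to G(t):=\sum_bP(b)\int w_b^s\Big(\sum_{b'}P(b')w_{b'}^se^{t\zeta(b,b',\cdot)}\Big)^\rho d\mu .$$
We have $G(0)=G$ and $G'(0)=\rho G\,\mathbb E_\Pi\zeta<0$. Taking $t$ small and then $A$ large proves (13). $\blacksquare$
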